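# The Minimax Reconstruction Error of Correlated Markovian Sources over a Shared Channel, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real-time tracking of $n$ arbitrarily correlated features of a finite-state Markov source, each observed by its own sampler. The samplers share a memoryless channel. A lone packet is decoded with probability at least $p$, and each of $k$ simultaneous packets with probability at most $\kappa p/k^2$. Decoded packets become known to all nodes and may carry time-stamped past observations, but a collision cannot be told from silence. We determine, up to factors depending only on $\kappa$, the least time-averaged reconstruction error that causal policies can guarantee for all sources of entropy rate at most $h$, given a budget of $\eta$ transmissions per slot. Put $g=h/p$. For $n\ge16\kappa$ and $Cg\le\eta\le1$, with $C=C(\kappa)$, this error is of order
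$$g\Big(1+\frac{\nu^2}{\nu+\log(\eta/g)}\Big),\qquad \nu=\min\Big\{\frac1{\sqrt\eta},\ \log^+\frac{ng}{\eta}\Big\}.$$
A constant budget therefore gives error $\Theta(g)$ however large $n$ is, and the budget $Cg$ gives $\Theta(\min\{g\log n,\sqrt g\})$. We also show that staying silent when synchronized can be far from optimal. For small $g$, there is a source with $2^{\Theta(g^{-1/3})}$ samplers on which every such policy with budget one has error $\Omega(g^{2/3})$.

## I. Introduction

Monitoring systems often assign many sensors to one physical phenomenon. Their observations are then correlated, which has two opposite effects. One update can reveal the state of many sensors, so fewer updates are needed. One event can also put many sensors in error at once, so their updates collide. A sensor that sees only its own feature does not know how many others have something to report.

Salimnejad, Kountouris, and Pappas [1] posed the problem of minimizing the time-averaged reconstruction error of correlated Markovian processes under a sampling cost constraint. For two samplers and a three-state source, they evaluated four policies in closed form. The best was an *error-aware* policy, in which a sampler transmits with a fixed probability when its receiver is wrong and is otherwise silent. This leaves open what the best of all policies achieves, how it depends on the correlation and the number of samplers, and whether a synchronized sampler should be silent.

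In this paper, we answer these questions in the worst-case sense and up to constant factors. The correlation enters through the entropy rate of the source. We construct policies whose error and cost are controlled by this rate, and we prove a matching lower bound for all causal policies.

### A. Related Work

Reconstruction error under semantics-aware sampling was studied for one source in [2], [3]. The work [4] optimizes stationary randomized policies for two independent binary sources under multi-packet reception, and [5] treats two-state sources over random access. For correlated sources, [6], [7] study centralized scheduling or polling, where packets do not collide. We know of no earlier matching bounds on the reconstruction error over all decentralized policies for general correlated finite-state sources.

Joint entropy governs distributed compression [8], including its streaming version [9], but there the encoders have separate links and decoding is delayed. Entropy bounds are also known for group testing of a static correlated vector [10], and for the time to the first success in contention resolution [11]. The work [12] trades wake-up latency against a cost per collision.

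We use several known ideas:

- sweeping through access probabilities [13];
- controlling access probabilities multiplicatively [14];
- rewinding a shared transcript after an error [15];
- using an auxiliary transmitter to tell collisions from silence [16], [17].

Lemma 1 adapts the set-absorption and correlation argument of the radio broadcast lower bound of Alon, Bar-Noy, Linial, and Peleg [18].

### B. Summary of Contributions

All results concern the channel and feedback model of Section II.

1. We introduce *surprisal-aware* policies, in which a sampler's access probability starts from the probability that its error is the first one. We bound their errors and transmissions on every individual source sequence (Theorem 1).
2. We determine the minimax error up to constant factors for $n\ge16\kappa$ and $Cg\le\eta\le1$. For $g\le1$ and $\eta\le g/(8\kappa)$, it is at least $1/4$ (Theorem 2).
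3. We show that, with many samplers and budget one, all error-aware policies can be worse than the optimum by a factor of order $\log n$ (Theorem 3).

Section II gives the model and the policies. Section III analyzes them, Section IV solves the constrained problem, Section V discusses the resulting regimes, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

Time is slotted. The source is a stationary, irreducible, finite-state discrete-time Markov chain (DTMC) $\Xi(t)$ with entropy rate at most $h>0$ bits per slot. Sampler $m\in\{1,\dots,n\}$ observes a feature $X_m(t)=f_m(\Xi(t))$, and $X(t)$ denotes the vector of features. No other assumption is made on the correlation.

After observing $X_m(t)$, sampler $m$ either sends a packet, $\alpha_m(t)=1$, or stays idle, $\alpha_m(t)=0$. The channel is memoryless, and the law of the set of decoded packets depends only on the set of transmitters. We fix any such channel that satisfies, for some $p\in(0,1]$ and $\kappa\ge1$:

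- **(C1)** A lone packet is decoded with probability at least $p$.
- **(C2)** If $k$ samplers transmit, each packet is decoded with probability at most $\kappa p/k^2$.

This covers the collision channel with erasures ($\kappa=1$), the two-user channel of [1], and capture channels with per-packet success probability $p\beta^{k-1}$, $\beta<1$.

At the end of each slot, all nodes learn the decoded packets and their senders, and nothing else. The receivers then form an estimate $\hat X(t)$. A *policy* is any causal rule for the transmissions, packet contents, and estimates. It may use private and shared randomness.

As in [1], observing is free and each transmitted sample is charged. Unlike in [1], the receivers may draw inferences from all decoded packets, and a packet may carry a past observation. Our policies send at most one time-stamped observation per packet. Our lower bounds allow arbitrary packets.

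We call a policy *error-aware* if $\alpha_m(t)=1$ only when $X_m(t)\ne\hat X_m(t-1)$. This includes the error-aware and semantics-aware rules of [1], and it allows any memory and any estimator.

Logarithms are in base 2, and $\log^+y=\max\{\log y,0\}$. All constants, including those in $O$, $\Omega$, and $\Theta$, depend only on $\kappa$.

### A. Surprisal-Aware Policies

List the observations as one sequence, $x_{(t-1)n+m}=X_m(t)$. Sampler $m$ *owns* these positions. Let $Q$ be a model for this sequence, given by conditional distributions $Q(\cdot\mid x_{<u})$. The *prediction* after a prefix is its most likely next symbol under $Q$, with ties broken by a fixed rule.

The policies have integer parameters $J\ge48$ and $M\ge1$, and they work in frames of $L$ slots. At the start of frame $k$, all nodes hold a hypothesis $z_u$ and a weight $q_u\in[0,1/2]$ for every position $u\le b_k:=n(k-1)L$. During the frame, the receivers output the continuation of $z$ by successive predictions.

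A position $u\le b_k$ with $z_u\ne x_u$ is a *mismatch*, and a sampler that owns one is *active*. If $u$ is its earliest mismatch, its *report* is $(u,x_u)$ and its *access probability* is $q_u$. A frame begins with $\lceil J/p\rceil$ data slots. In each of them, every active sampler independently sends its report with its access probability. At the end of the frame, all nodes make the following update.

1. *Rewind.* If some report was decoded, let $a$ be the smallest reported position, set $z_a=x_a$, and discard all later positions. Otherwise let $a=b_k$.
2. *Rescale.* For $u\le a$, replace $q_u$ by $q_u/2$ if the frame raised an alarm, as defined below. Otherwise replace it by $\min\{2q_u,1/2\}$.
3. *Predict.* For $a<u\le b_{k+1}$, let $z_u$ be the prediction after $z_{<u}$, and set
$$q_u=\frac{r_u}{J},\qquad r_u=\big(1-Q(z_u\mid z_{<u})\big)\prod_{a<v<u}Q(z_v\mid z_{<v}).\tag{1}$$

Here $r_u$ is the model probability that the first deviation after $a$ occurs at $u$. Hence the *fresh mass* $r=\sum_{a<u\le b_{k+1}}r_u$ is at most one.

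The data slots are followed by $\lceil10/p\rceil$ test slots, which are used only in *beacon frames*. In every test slot of such a frame, sampler 1 sends a dummy packet and the others behave as in a data slot. The frame raises an *alarm* if no dummy packet is decoded. Other frames raise no alarm.

A frame is a *trigger* if the preceding frame decoded a report or ended with fresh mass $r\ge2^{-M}$. A trigger and the next $JM-1$ frames are *alert*. All other frames are *quiet*. We use four variants.

1. **Sweeping (SW).** There are no beacons. The test slots are replaced by $\lceil\log n\rceil$ groups of $\lceil J/p\rceil$ data slots. In group $i$, the access probabilities are multiplied by $2^{-i}$.
2. **Periodic beacon (PB).** A frame is a beacon frame if its index is a multiple of $M$ or the preceding frame raised an alarm.
3. **Alert beacon (AB).** This is PB with every alert frame also a beacon frame.
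4. **Alert probe (AP).** Alert frames are beacon frames. Quiet frames are *dormant*: their update takes $a=b_k$ and skips the rescaling, and their slots are used only for probes.

Probes run back to back through each maximal quiet interval. Each is allotted $M$ frames and is cut short if the interval ends. The samplers active at the start of a probe take part, and they stop once a report is decoded. In stages $i=\lceil\log n\rceil,\dots,1$, each participant sends its report with probability $2^{-i}$ per slot. For an integer parameter $d\ge1$, the first $d$ stages have $\lceil6d/p\rceil$ slots each and the others have $\lceil6/p\rceil$.

## III. Performance Metric and Analysis

Following [1], the system is in error when at least one feature is reconstructed incorrectly. The time-averaged reconstruction error and sampling cost are
$$P_E=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P[\hat X(t)\ne X(t)],\qquad \bar\alpha=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{m=1}^n\mathbb E[\alpha_m(t)].$$
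Put $\Lambda=40\sqrt\kappa$ and $\gamma=4^{-\Lambda}$. The first result makes no statistical assumption on the source.

**Theorem 1.** *There is a constant $J_0$ such that the following holds for $J\ge J_0$ and $n\ge2$. Fix a model $Q$, a horizon $T$ that is a multiple of $L$, and a sequence $x$ with finite surprisal $S=-\log Q(x_1,\dots,x_{nT})$. Put $\sigma=(S+1)/p$. In the first $T$ slots, the expected numbers of erroneous slots and of transmissions are bounded as follows.*

| Policy | Condition | Erroneous slots | Transmissions |
|---|---|---|---|
| SW | $J=J_0$ | $O(\sigma\log n)$ | $O(\sigma)$ |
| PB | $M=\lceil\gamma J/3\rceil$ | $O(\sigma J)$ | $O(\sigma+T/J^2)$ |
| AB | none | $O(\sigma J)$ | $O(\sigma J3^M+T/(JM))$ |
| AP | $JM\ge7(d^2+\lceil\log n\rceil)$ | $O(\sigma J)$ | $O(\sigma J(3^M+n2^{-d}))$ |

*Proof:* See Appendix A. ∎

**Remark 1.** If $Q$ is the law of the features, then $\mathbb E[S]\le hT+O(1)$. The table then bounds $P_E$ and $\bar\alpha$, with $\sigma$ replaced by $g=h/p$ and $T$ by $1$.

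The law need not be known. As is standard in universal coding, take $Q=\sum_j2^{-j}Q_j$, where the $Q_j$ enumerate the finite-order Markov models for $X(t)$ with positive rational probabilities. Then $\limsup\mathbb E[S]/T\le h$ for every stationary process on the given alphabets with entropy rate at most $h$, so the same bounds hold.

## IV. Problem Formulation

### A. Minimizing the Time-Averaged Reconstruction Error

For each source, we minimize $P_E$ over all policies subject to $\bar\alpha\le\eta$. The best guarantee available for all sources with $n$ samplers and entropy rate at most $h$ is
$$P^*_n(h,\eta)=\sup_{\text{sources}}\ \inf_{\text{policies}:\ \bar\alpha\le\eta}P_E .$$
Define
$$g=\frac hp,\qquad \ell=\log\frac\eta g,\qquad \nu=\min\Big\{\frac1{\sqrt\eta},\ \log^+\frac{ng}\eta\Big\},\qquad \Phi=1+\frac{\nu^2}{\nu+\ell}.$$

**Theorem 2.** *There are constants $c,C>0$ such that the following hold for every $n\ge16\kappa$, every channel satisfying (C1)–(C2), and every $g\le1$.*

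*(a) If $\eta\le g/(8\kappa)$, then $P_n^*(h,\eta)\ge1/4$.*

*(b) If $Cg\le\eta\le1$, then*
$$c\,g\,\Phi\ \le\ P_n^*(h,\eta)\ \le\ C\,g\,\Phi.\tag{2}$$
*The upper bound is attained by a surprisal-aware policy. The lower bounds remain true if $X(t)$ itself is required to be a DTMC.*

*Proof:* See Appendices B and C. ∎

### B. The Cost of Staying Silent When Synchronized

**Theorem 3.** *Let $g$ be smaller than a suitable constant, and let $n=2^{5\lceil g^{-1/3}\rceil}$. For every channel satisfying (C1)–(C2), there is a source with $n$ binary features and entropy rate at most $h$ on which every error-aware policy with $\bar\alpha\le1$ has $P_E=\Omega(g^{2/3})$. On the same source, a surprisal-aware policy with $\bar\alpha\le1$ has $P_E=O(g)$.*

*Proof:* See Appendix D. ∎

This is consistent with [1], which compares four policies for two samplers.

## V. Operating Regimes

Under the hypotheses of Theorem 2(b), evaluating (2) gives the following.

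| Regime | Order of $P_n^*(h,\eta)$ |
|---|---|
| Constant budget, $\eta=1$ | $g$ |
| Few samplers, $n\le\eta/g$ | $g$ |
| Budget near the threshold, $\eta=Cg$ | $\min\{g\log n,\sqrt g\}$ |
| Many samplers, $n\ge(\eta/g)2^{1/\sqrt\eta}$ | $g+g/(\sqrt\eta+\eta\ell)$ |

The factor $\Phi$ has a simple reading. A sampler in error must allow for bursts of about $\nu$ different orders of magnitude. Ruling them out reliably enough to protect the budget takes about $\nu^2/p$ slots. The event behind this delay may carry only about $\nu+\ell$ bits. A beacon ends the wait, but the budget allows one beacon test only every $1/(p\eta)$ slots or so. This caps $\nu^2$ at $1/\eta$.

**Remark 2.** The factor $\Phi$ is caused by the inability to tell collisions from silence. If the feedback also reveals idle slots, error $O(g)$ and cost $O(g)$ are attainable together for every $n$.

To see this, take $J=J_0$, run ten test slots in every frame without dummy packets, and raise an alarm if none is idle. In the notation of Appendix A, an alarm has probability at most $(3/4)^{10}<1/10$ when $\lambda\le1$. Its absence has probability at most $10e^{-\lambda}<1/18$ when $\lambda>\Lambda$. Steps 2 and 4 of that appendix then apply unchanged.

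## VI. Conclusion

We determined the worst-case trade-off between reconstruction error and sampling cost for correlated Markovian sources, up to constant factors. The result holds for channels satisfying (C1)–(C2), with $n\ge16\kappa$ and $Cg\le\eta\le1$. The error admits a bound that does not grow with the number of samplers, and attaining the optimal order can require synchronized samplers to transmit.

Particular sources may be much easier than the worst case. Our constants are very large and have not been optimized. The exact budget threshold, which lies between $g/(8\kappa)$ and $Cg$, remains open.

## Appendix

### A. Proof of Theorem 1

All counts refer to the first $T/L$ frames. Probabilities concerning one frame are conditional on the past. We repeatedly use $1-q\ge4^{-q}$ for $0\le q\le1/2$.

A frame is *busy* if it starts with a mismatch, and $N$ is the number of busy frames. The *load* $\lambda$ of a frame is the sum of the access probabilities of its active samplers. A frame is *high* if $\lambda>\Lambda$. Let $V$ be the total load of the non-dormant frames.

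If a frame is not busy but contains an erroneous slot, the next frame is busy. So there are at most $L(2N+1)$ erroneous slots. We have $L=O(J\log n/p)$ for SW and $L\le3J/p$ otherwise. The error bounds therefore follow once we prove
$$\mathbb EN=O(S+1).\tag{3}$$
Outside probes, the expected number of reports sent is at most $(4J/p)\mathbb EV$. Each beacon frame adds at most $11/p$ dummy packets.

**Step 1: One frame.** Let $\lambda^-$ be the load of those samplers whose earliest mismatch survives the rewind. Let $\theta$ be $1/2$ after an alarm, $1$ in a dormant frame, and $2$ otherwise. The fresh mass is at most one, so the next load satisfies
$$\lambda'\le\theta\lambda^-+\frac1J\mathbb 1\{\text{the next frame is busy}\}.\tag{4}$$
If no report is decoded, then $\lambda'\ge\lambda/2$. If there is also no alarm, then $\lambda'\ge\lambda$.

In a non-dormant frame,
$$\mathbb P[\lambda^->y]\le\exp(-Jy\,4^{-\lambda}).\tag{5}$$
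This is trivial for $y\ge\lambda$. For $y<\lambda$, order the active samplers by earliest mismatch and take the shortest initial segment with load above $y$. In each data slot, one of its members transmits alone and is decoded with probability at least $py4^{-\lambda}$. That event forces $\lambda^-\le y$.

In a beacon frame,
$$\mathbb P[\text{alarm}]\le\frac1{10}\ \text{ if }\lambda\le1,\qquad \mathbb P[\text{no alarm}]\le\frac{\Lambda^2}{18\lambda^2}\ \text{ if }\lambda>\Lambda.\tag{6}$$
For the first bound, each dummy packet is decoded with probability at least $p/4$, and $e^{-10/4}<1/10$. For the second, the number $Y$ of other transmitters in a test slot is a sum of independent indicators with mean at least $\lambda/2$. Thus
$$\mathbb E\frac1{(1+Y)^2}\le2\int_0^1(1-s)\,\mathbb E[s^Y]\,ds\le2\int_0^1(1-s)e^{-\lambda(1-s)/2}\,ds\le\frac8{\lambda^2}.$$
By (C2), some dummy packet is decoded with probability at most $88\kappa/\lambda^2$, which gives (6).

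**Step 2: Progress.** A *phase* is a maximal run of busy frames with the same first mismatch $f$. No earlier position can be reported during the phase. So $f$ survives until it is itself reported, after which all positions up to $f$ stay correct.

The frame before the phase either was not busy or had its first mismatch reported. In both cases, its update created $f$ from a correct prefix ending at some $a<f$. Put
$$s=-\log Q(x_{a+1},\dots,x_f\mid x_{\le a}).$$
By (1), $r_f\ge2^{-s}$. Since $x_f$ is not the prediction, its conditional probability is at most $1/2$, so $s\ge1$. The intervals $(a,f]$ of different phases are disjoint, and hence
$$\sum_{\text{phases}}s\le S.\tag{7}$$

During a phase, let $G=1+\log^+(24/(Jq_f))$, and set $G=0$ when the phase ends. Initially $G\le1+\log24+s\le7s$. A dormant frame leaves $G$ unchanged, and any other frame raises it by at most one.

In a non-dormant frame of the phase with $\lambda\le1$, $G$ falls by at least one with probability at least $0.9$:

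- If $q_f\ge12/J$, then $f$ is reported with probability at least $1-e^{-3}$.
- If $q_f<12/J$, then $f$ is reported or $q_f$ doubles unless there is an alarm, and (6) applies.

The drift of $G$ in such a frame is therefore at most $-0.8$. Let $N_1$ count the non-dormant frames with $\lambda>1$, and let $N_d$ count the busy dormant frames. Summing the drifts and using (7) gives
$$\mathbb EN\le9S+3\,\mathbb EN_1+\mathbb EN_d.\tag{8}$$

**Step 3: Alert and quiet frames.** Let $N_q$ count the maximal quiet intervals that contain a busy frame. Then
$$N_q\le\frac N{JM}+\frac SM.\tag{9}$$
To see this, consider the phase containing the first busy frame of such an interval. If it began at or before the last trigger preceding the interval, the $JM$ alert frames starting at that trigger are all busy. These frames are disjoint for different intervals. Otherwise the phase began at a non-trigger frame, so $2^{-s}\le r<2^{-M}$ and $s>M$. Each phase is used at most once in this second way, so (7) gives (9).

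At most $2N$ triggers are busy or follow a busy frame. For any other trigger, the symbols of the preceding frame were predicted correctly from a correct prefix. Their surprisal is $-\log(1-r)\ge r\ge2^{-M}$. The number $N_a$ of alert frames therefore satisfies
$$N_a\le JM(2N+2^MS).\tag{10}$$

**Step 4: SW and AP.** In every busy non-dormant frame,
$$\mathbb E[\theta\lambda^-]\le\frac23\lambda+\frac2{\gamma J}.$$
There are three cases.

- If $\lambda\le\Lambda$, integrate (5).
- In a high beacon frame, (6) gives $\mathbb E\theta\le1/2+(3/2)/18<2/3$.
- In a high SW frame, choose the group $i$ with $2^{-i}\lambda\in(1/2,1]$. The argument for (5) gives $\mathbb P[\lambda^->y]\le e^{-Jy/(8\lambda)}$, so $\mathbb E[2\lambda^-]\le16\lambda/J\le\lambda/3$.

The initial load is zero, so the increments $\lambda'-\lambda$ have a nonnegative sum. With (4), this yields
$$\mathbb EN_1\le\mathbb EV=O\big((\mathbb EN+1)/J\big).\tag{11}$$
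For SW, (8) and (11) give (3) when $J_0$ is large, and the transmission bound follows.

For AP, the stages of a probe take at most $7(d^2+\lceil\log n\rceil)/p\le ML$ slots, so they fit. Suppose there are $y\ge1$ participants. In each slot of stage $i^*=\max\{1,\lceil\log y\rceil\}$, exactly one of them transmits with probability at least $1/(2e)>1/6$. A complete probe therefore decodes a report, which ends the quiet interval, with probability at least $1/2$.

Active samplers stay active while frames are dormant. After the first busy frame of an interval, the next probe starts within $M$ frames, and on average at most two probes have participants. Hence $\mathbb EN_d\le3M\,\mathbb EN_q\le3\,\mathbb EN/J+3S$. With (8) and (11), this gives (3).

In any slot of a probe, the expected number of transmissions is at most $1+2n2^{-d}$. This is clear if $y\le2^{\lceil\log n\rceil-d}$. Otherwise $i^*$ is one of the long stages. Up to the end of that stage the expectation is at most one, and the probe continues beyond it with probability at most $e^{-d}$.

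By (3) and (9), $\mathbb EN_q=O((S+1)/M)$, so all probes together cost $O(\sigma J(1+n2^{-d}))$. By (10), dummy packets cost $O(\sigma J3^M)$. By (11), the other reports cost $O(\sigma)$.

**Step 5: PB and AB.** Call a maximal run of high frames an *overload*, and let $N_o$ count the overloads. By (4), an overload starts with load at most $3\Lambda$, and the preceding frame must have $\lambda^->1$. By (5),
$$\mathbb EN_o\le e^{-\gamma J}\,\mathbb EN.\tag{12}$$

Write $V=V_0+V_h$, where $V_h$ is the total load of the high frames. By (4) and (5), the frames that follow non-high frames have total expected load $O(\mathbb EN/J)$. The non-high frames that follow high frames have total load at most $\Lambda N_o$. Hence
$$\mathbb EV_0=O(\mathbb EN/J).\tag{13}$$

Cut each overload into *cycles*, ending a cycle after every beacon frame without an alarm. A cycle consists of fewer than $M$ non-beacon frames, followed by consecutive beacon frames with loads $\mu_1,\mu_2,\ldots>\Lambda$. By (4), a high load grows by a factor of at most $3$ per frame, and $\mu_{i+1}\le2\mu_i/3$. So a cycle with initial load $\lambda$ has total load at most $2\cdot3^M\lambda$, and
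$$\sum_i\frac1{\mu_i}\le\frac3\Lambda,\qquad\sum_i\frac1{\mu_i^2}\le\frac9{5\Lambda^2}.$$

By (6), a cycle ends with an alarm-free beacon frame with probability at most $1/10$. Moreover, the initial load of the next cycle of the overload, taken as zero if there is none, has expectation at most
$$\mathbb E\sum_i3\mu_i\cdot\frac{\Lambda^2}{18\mu_i^2}\le\frac\Lambda2\le\frac\lambda2.$$
Summing this geometric series and using (12), we obtain
$$\mathbb EV_h=O\big(3^Me^{-\gamma J}\,\mathbb EN\big).\tag{14}$$

For PB, $3^Me^{-\gamma J}\le3e^{-\gamma J/2}=O(1/J)$. Thus (13) and (14) give (11), and (8) gives (3).

For AB, let $N_h$ count the high frames and $N_u$ the high non-beacon frames. Consider the potential that equals $\log(2\lambda/\Lambda)$ in high frames and zero elsewhere. It is below $3$ at the start of an overload. In a high frame, it falls by at least $1/2$ on an alarm and otherwise rises by at most $2$. By (6), its drift in a high beacon frame is at most $-1/3$. Therefore
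$$\mathbb EN_h\le9\,\mathbb EN_o+7\,\mathbb EN_u.$$

Every frame counted by $N_u$ is quiet. Starting from such a frame, follow the current cycle to its end and then one more frame. Unless a report is decoded or a beacon frame is alarm-free, this extra frame has load in $(\Lambda/2,\Lambda]$. By (5), it then decodes a report with probability at least $1-e^{-\gamma J}\ge0.9$. So each such attempt ends the quiet interval with probability at least $1/2$, and it contains fewer than $M$ frames counted by $N_u$. By (9),
$$\mathbb EN_u\le2M\,\mathbb EN_q\le2\,\mathbb EN/J+2S.$$
Since $N_1\le V_0+N_h$, we get $\mathbb EN_1=O(\mathbb EN/J+S)$. Now (8) gives (3), with $J_0$ independent of $M$.

Finally, let $N_b$ count the beacon frames. By (6), the expected number of alarms is at most $\mathbb EN_b/10+\mathbb EN$. Hence
$$\mathbb EN_b\le\frac{10}9\Big(\frac T{LM}+\mathbb EN+\mathbb EN_a\Big),$$
where the last term is absent for PB. Together with (10), (13), (14), and $L\ge J/p$, this gives both transmission bounds. ∎

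### B. A Source That Is Hard to Track

All our lower bounds use *block sources*. Time is cut into blocks of $\tau$ slots. For each block, an independent copy of a random set $Z\subseteq\{1,\dots,n\}$ is drawn, and $X_m(t)=\mathbb 1\{m\in Z\}$ throughout the block. With a uniform initial offset, the pair consisting of the offset within the block and $Z$ is a stationary irreducible DTMC of entropy rate $H(Z)/\tau$.

We reveal the offset to all nodes. The lower bounds of Theorem 2 therefore also hold when the offset is appended to every feature, which makes $X(t)$ a DTMC.

To study one block, we condition on everything before it and on all random coins of the policy. The block is *silent* as long as no packet has been decoded in it. While it is silent, each sampler's action in a given slot depends only on its own bit, and the estimate in that slot is a fixed vector.

Put $p'=\min\{1,\kappa p\}$, $\delta(0)=0$, and $\delta(k)=\min\{1,\kappa/k\}$ for $k\ge1$. By (C2), a slot with $k$ transmitters yields a decoded packet with probability at most $p'\delta(k)$. We may therefore realize the channel as follows. Each slot is independently *open* with probability $p'$. A closed slot decodes nothing, and an open slot decodes something with probability at most $\delta(k)$.

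Put $c_1=1/(36\kappa)$ and $[n_1]=\{1,\dots,n_1\}$.

**Lemma 1.** *Let $K\ge2$ and $n_1\ge2^{4K}$ be integers. There is a list of $n_1^4$ subsets of $[n_1]$ such that a uniformly chosen entry $Z$ satisfies*
$$\mathbb E\Big[|A\cap Z|\prod_{i=1}^w\big(1-\delta(|A_i\cap Z|)\big)\Big]\ge n_12^{-4K}\tag{15}$$
*for all $w\le c_1K^2$ and all $A,A_1,\dots,A_w\subseteq[n_1]$ with $|A|\ge n_12^{-K}$.*

*Proof:* First draw $l$ uniformly from $\{1,\dots,K\}$, and put each element in $Z$ independently with probability $2^{-l}$.

Fix the sets and start with $U=\emptyset$. At stage $l=1,\dots,K$, as long as some unabsorbed $A_i$ has $|A_i\setminus U|<4\kappa2^l$, *absorb* it by adding its elements to $U$. Let $U_l$ be the set after stage $l$. For each $i$ that is still unabsorbed, put
$$\varepsilon_{i,l}=\frac{2\kappa2^l}{|A_i\setminus U_l|}\le\frac12.$$
Summing geometric series, each $A_i$ contributes at most $8\kappa$ to $\sum_l2^{-l}|U_l|$, and $\sum_l\varepsilon_{i,l}\le1$. Hence some $l$ satisfies
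$$2^{-l}|U_l|+\sum_i\varepsilon_{i,l}\le\frac{9\kappa w}K\le\frac K4.$$

Condition on this $l$. The event $Z\cap U_l=\emptyset$ has probability at least $4^{-2^{-l}|U_l|}$, and we condition on it too. Absorbed sets then contribute a factor of one. For the other sets, use
$$1-\delta(k)\ge\psi(k):=\max\{0,\,1-2\kappa/(k+1)\}.$$
A binomial variable $Y$ satisfies $\mathbb E[1/(Y+1)]\le1/\mathbb EY$. Therefore $\mathbb E\,\psi(|A_i\cap Z|)\ge1-\varepsilon_{i,l}\ge4^{-\varepsilon_{i,l}}$. Also $|U_l|\le K2^K/4\le|A|/2$, so $\mathbb E|A\cap Z|\ge n_12^{-2K}/2$.

Harris's inequality [19] states that, for nonnegative nondecreasing functions of independent bits, the expectation of the product is at least the product of the expectations. It applies because $\psi$ is nondecreasing. Removing the conditioning, the left side of (15) is at least
$$\frac1K\,4^{-K/4}\,\frac{n_12^{-2K}}2\ge2n_12^{-4K}.$$

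Now form the list from $n_1^4$ independent draws of $Z$. The quantity averaged in (15) lies in $[0,n_1]$. By Hoeffding's inequality, its average over the list falls more than $1\le n_12^{-4K}$ below its mean with probability at most $e^{-2n_1^2}$. Padding with empty sets, we may take $w=\lfloor c_1K^2\rfloor$. There are then at most $2^{n_1(w+1)}\le2^{n_1^2}$ choices of sets, so some list works for all of them. ∎

Take $2^{4K}\le n_1\le n$ and $0<\rho\le1/2$. The *burst source* is the block source in which $Z$ is:

- empty with probability $1-\rho$;
- a uniform singleton of $[n_1]$ with probability $\rho/2$;
- a uniform entry of the list with probability $\rho/2$.

Put $W=\lfloor c_1K^2/(8p')\rfloor$ and $\Gamma=\rho n_12^{-4K}$. For a given policy, let $\bar\alpha_0$ be the upper limit of the expected fraction of slots in which $Z=\emptyset$ and some sampler transmits.

**Lemma 2.** *For the burst source with $\tau\ge W$, every policy with $\bar\alpha_0+\bar\alpha/\Gamma\le1/(50p'\tau)$ has $P_E\ge\rho W/(6\tau)$.*

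*Proof:* Consider slots $j=1,\dots,W$ of one block. Let $A_j$ and $B_j$ be the sets of samplers that transmit in slot $j$, after silence so far, if their bit is $1$ and $0$ respectively. Call slot $j$ *costly* if $B_j\ne\emptyset$ or $|A_j\cap[n_1]|\ge n_12^{-K}$. Call the block *cheap* if it has at most $1/(8p')$ costly slots.

In a cheap block, no costly slot is open with probability at least $7/8$. In that case, $Z=\emptyset$ gives $W$ silent slots. A uniform singleton transmits in some open non-costly slot with probability at most $p'W2^{-K}\le1/8$. So it gives $W$ silent slots with probability at least $3/4$. The estimate made after silence is wrong either for the empty set or for every singleton. Each of the $W$ slots is therefore erroneous with probability at least $3\rho/8$.

In a block that is not cheap, let $j$ be one of the first $\lfloor1/(8p')\rfloor+1$ costly slots. With probability at least $3/4$, no earlier costly slot is open and at most $8p'W\le c_1K^2$ earlier slots are open. This follows from the union bound and Markov's inequality. There are two cases.

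- If $B_j\ne\emptyset$, then with probability at least $3/8$ we have $Z=\emptyset$ and a transmission in slot $j$.
- Otherwise, apply Lemma 1 to $A_j\cap[n_1]$ and the sets $A_i\cap[n_1]$ of the earlier open slots. The expected number of transmissions in slot $j$ is at least $(\rho/2)(3/4)n_12^{-4K}=3\Gamma/8$.

Count one for each slot with $Z=\emptyset$ and a transmission, and $1/\Gamma$ for each transmission. A block that is not cheap has expected count at least $3/(64p')$. By hypothesis, the long-run expected count per block is at most $1/(50p')$. So more than half of the blocks are cheap in the long run, and $P_E\ge3\rho W/(16\tau)$. ∎

### C. Proof of Theorem 2

**Part (a).** Use the block source with one fair bit and $\tau=\lceil1/h\rceil\le2/h$. By (C2), the probability that a block is not silent is at most $\kappa p$ times its expected number of transmissions. In any slot, the event that the block is silent and the estimate is correct has probability at most $1/2$. Thus
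$$P_E\ge\frac12-\kappa p\eta\tau\ge\frac12-\frac{2\kappa\eta}g\ge\frac14.$$

**Upper bound in (b).** We use Remark 1. First choose a large constant $C_1\ge J_0$, and then choose $C$ so large that $\ell\ge\log C$ is large.

Suppose $\nu\ge\ell$, so that $\Phi\ge\nu/2$.

- If $\nu=\log n-\ell$, then $\log n\le2\nu$. SW has error $O(g\nu)$ and cost $O(g)$, which is at most $\eta$.
- If $\nu=\eta^{-1/2}$, use PB with $J=\lceil C_1\nu\rceil$. It has error $O(g\nu)$ and cost $O(g+\eta/C_1^2)$, which is at most $\eta$.

Suppose $\nu<\ell$. Take $M=\lceil\ell/4\rceil$ and $J=\lceil C_1(1+\nu^2/\ell)\rceil$. Then
$$J=O(\Phi),\qquad J=O(\ell),\qquad JM\ge\frac{C_1(\ell+\nu^2)}4,\qquad gJ3^M=O(\eta\ell2^{-\ell/2}).$$

- If $\nu=\eta^{-1/2}$, then $1/(JM)\le4\eta/C_1$, so AB meets the budget.
- Otherwise $\log n\le\ell+\nu$. Take $d=\lceil\nu+\sqrt\ell\rceil$. The condition for AP holds because $C_1$ is large. Also $gJn2^{-d}=O(\eta\ell2^{-\sqrt\ell})$, so AP meets the budget.

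In both cases the error is $O(gJ)=O(g\Phi)$.

**The lower bound $\Omega(g)$.** Use the block source with $n_0=\lceil16\kappa\rceil$ independent fair bits and $\tau=\lceil n_0/h\rceil$. Let $D=\max\{1,\lfloor1/(4\kappa p)\rfloor\}$, so that $1/(8\kappa p)\le D\le\tau$. We claim that each of the first $D$ slots of a block is erroneous with probability at least $1/2$.

The estimate made after silence matches $Z$ with probability at most $2^{-n_0}$. It therefore suffices to show that silence is broken with probability at most $1/4$. If $4\kappa p\le1$, that probability is at most $D\kappa p\le1/4$.

Otherwise $D=1$. If one of the $n_0$ samplers is idle in the first slot for both values of its bit, that bit is independent of the estimate, and the claim holds directly. If not, the number $k$ of transmitters stochastically dominates a $\mathrm{Bin}(n_0,1/2)$ variable. Silence is then broken with probability at most $\mathbb E[2\kappa/(k+1)]\le4\kappa/n_0\le1/4$.

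Hence $P_E\ge D/(2\tau)=\Omega(g)$ for every policy.

**The lower bound $\Omega(g\Phi)$.** If $\nu$ is below a constant or $\ell>\nu^2$, then $\Phi=O(1)$ and we are done. So assume that $\nu$ is large and $\ell\le\nu^2$. Use the burst source with
$$K=\lfloor\nu/8\rfloor,\qquad n_1=\lfloor2^{\ell+\nu}\rfloor,\qquad\tau=\Big\lfloor\frac1{100p'\eta}\Big\rfloor,\qquad\rho=\frac{h\tau}{8(\ell+\nu)}.$$
The definition of $\nu$ gives $n_1\le n$ and $\nu^2\le1/\eta$, so $1\le W\le\tau$. Since $p\le p'\le\kappa p$,
$$\frac{2^{-\ell}}{200\kappa}\le h\tau\le2^{-\ell}.$$
For large $\nu$, it follows that $\rho\le1/2$, that $\log(1/\rho)\le\ell+\nu$, and that
$$\Gamma\ge\frac{2^{\nu/2}}{3200\kappa(\ell+\nu)}\ge1.$$
The entropy rate is at most $h$, because
$$H(Z)\le\rho\big(\log(1/\rho)+3+4\log n_1\big)\le8\rho(\ell+\nu)=h\tau.\tag{16}$$
A policy with $\bar\alpha\le\eta$ has $\bar\alpha_0+\bar\alpha/\Gamma\le2\eta\le1/(50p'\tau)$. Lemma 2 gives
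$$P_E\ge\frac{hW}{48(\ell+\nu)}=\Omega\Big(\frac{g\nu^2}{\ell+\nu}\Big).$$
Together with the bound $\Omega(g)$, this proves (2). ∎

### D. Proof of Theorem 3

The upper bound is Theorem 2(b) with $\eta=1$.

For the lower bound, use the burst source with $K=\lceil g^{-1/3}\rceil$, $n_1=n=2^{5K}$, $\tau=W$, and $\rho=hW/(22K)$. Then
$$p'W=\Theta(K^2),\qquad\rho=\Theta(K^{-2}),\qquad\Gamma=\rho2^K.$$
For small $g$, the first inequality in (16) gives $H(Z)\le22\rho K=h\tau$.

Suppose that an error-aware policy transmits in a slot $t$ with $X(t)=0$. Then $\hat X(t-1)\ne0$. So either slot $t-1$ is erroneous, or it is the last slot of a block with $Z\ne\emptyset$. Hence $\bar\alpha_0\le P_E+\rho/W$.

For small $g$, we have $\rho/W+1/\Gamma\le1/(100p'W)$. Since $\bar\alpha\le1$, either $P_E>1/(100p'W)$, or Lemma 2 applies and gives $P_E\ge\rho/6$. In both cases $P_E=\Omega(K^{-2})=\Omega(g^{2/3})$. ∎
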